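# On Defendability of Security Properties with a Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every participant of a protocol prefers each secure run to each insecure one, and that a trusted party can give them private advice but can enforce nothing. We ask whether efficient advice must be secure. We answer this for finite protocols without chance moves in which actions become public after each round and utilities are assigned to runs. A secure mediated equilibrium always exists. All Pareto-optimal mediated equilibria are secure, for all such preferences, if and only if the protocol contains no *lever*, a pattern of four action profiles within one round.

For one-round protocols in which every agent has a choice, this means that the secure or the insecure profiles form an error-detecting code, once certain dominated strategies are removed. For these protocols we also classify the objectives that are defendable under Pareto-optimal mixed Nash equilibrium, correcting a characterization of Jamroga, Melissen and Schnoor. Neither class contains the other. In particular, adding a mediator can destroy the defendability of fair contract signing.

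## 1 Introduction

Security protocols often rely on a trusted third party. A particularly weak one is a *mediator*, who watches the protocol and privately suggests an action to each participant. The participants follow the suggestions only if it pays to do so.

Jamroga, Melissen and Schnoor [8, 9] proposed a way to analyze protocols whose participants have unknown incentives. A group of agents *defends* an objective if all rational play satisfies it whenever the members of the group prefer success to failure. They studied this notion for pure and mixed Nash equilibria, and for Pareto-optimal ones. We ask what happens to defendability when a mediator is added.

One might expect the answer to be trivial. If everybody prefers every success to every failure, and the agents can coordinate perfectly, an efficient mediator seems to have no reason to recommend a failure. However, an occasional failure keeps an agent uncertain. This can stop her from switching between two ways of succeeding, and another agent may care a great deal about which of the two is used. We show that this is the only obstacle, and we determine exactly when it arises.

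There are four main results. First, an objective that everybody supports is met with probability one in some mediated equilibrium (Section 3). Second, the grand coalition defends an objective under optimal mediated equilibrium exactly when there is no lever (Section 4). That section also settles all smaller sets of defenders. Third, in one-round protocols the absence of levers is a statement about codes (Section 5). Fourth, we solve the one-round problem without a mediator (Section 6). The answer given in [9] is that the defendable objectives are the product sets, and we show that both directions of this statement fail. Section 7 compares the two settings on a contract-signing example.

Our protocols are finite and have no chance moves. Moves within a round may be simultaneous, but everybody sees them afterwards. Obedience to the mediator must be a Nash equilibrium, so punishments off the equilibrium path need not be credible. The classifications in Sections 5 and 6 assume at least two strategies per agent.

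### 1.1 Related Work

The closest work is [8, 9], from which we take objectives, support, defendability, optimality and security levels. Correlated equilibrium is due to Aumann [2], and its multistage versions to Forges [5], Myerson [10], and von Stengel and Forges [14]. Dodis, Halevi and Rabin [4] showed how cryptography can replace a mediator. The description of mediated equilibria by obedience inequalities and minimax punishments (Lemma 3.2) is standard; see Solan [13] and Zhang, Cheng and Conitzer [15]. The proof of Theorem 3.5 adapts the duality argument of Hart and Schmeidler [7] and Nau and McCardle [11].

It is well known that costly events on the equilibrium path can support cooperation, as in the price wars of Green and Porter [6]. Ashlagi, Monderer and Tennenholtz [1] measure the welfare gained from correlation. Rudov, Sandomirskiy and Yariv [12] study when correlation improves on a Nash equilibrium. Like them, we use payoff terms that depend only on the other agents' actions. Boufous et al. [3] study correlated equilibria under coupled constraints, where infeasible deviations are prohibited. Here every deviation is allowed.

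These works do not ask which sets of outcomes contain all efficient mediated play for *every* utility profile that favors them. To our knowledge, that question is new, as are the characterizations below.

## 2 Protocols and Games

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge2$.

**Definition 2.1.** A *protocol* $\Gamma$ is a finite tree of *histories*. At a nonterminal history $h$, each agent $k$ has a finite nonempty set of actions $A_k(h)$. The children of $h$ are the histories $hs$ with $s\in A(h)=\prod_kA_k(h)$. Terminal histories are called *runs*, and $\Omega$ is the set of runs.

A strategy selects an action at every nonterminal history, and a utility function is a map $u_k:\Omega\to\mathbb R$. We extend $u_k$ to distributions by expectation. When $k$ is understood, $(r,e)$ is the profile in which $k$ plays $r$ and the others play $e$. We write $s[r/k]$ for $(r,s_{-k})$.

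A protocol is *turn-based* if at each history at most one agent has several actions. One-round protocols are the *bijective* game frames of [9]. For them we write $\Omega=\Sigma=\prod_k\Sigma_k$. Longer protocols generally give non-injective frames.

**Definition 2.2.** An *objective* is a set $\gamma$ with $\emptyset\ne\gamma\subsetneq\Omega$. Runs in $\gamma$ are *good* and the others are *bad*. A distribution on runs is *safe* if it gives probability one to $\gamma$. Agent $k$ *supports* $\gamma$ if she strictly prefers every good run to every bad run.

After adding a constant, we may assume that a supporter has $u_k>0$ on good runs and $u_k\le0$ on bad runs.

A solution concept $SC$ assigns to each utility profile a set of distributions on runs. These sets are nonempty for all the concepts we use. One distribution *dominates* another if every agent strictly prefers it. The concept $\mathrm{Opt}SC$ selects the *optimal* solutions, those not dominated by another solution of $SC$.

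**Definition 2.3** ([9]). A set $D\subseteq N$ *defends* $\gamma$ under $SC$, written $\Gamma\models_{SC}[D]\gamma$, if all solutions are safe for every utility profile in which all members of $D$ support $\gamma$. The *security level* is the family of minimal such sets $D$.

## 3 Mediated Security Analysis

### 3.1 Mediated Equilibria

In each round, a mediator draws an action profile and tells each agent her own component. The draw may depend on the history and on earlier draws.

**Definition 3.1.** A *mediated equilibrium* is a distribution on runs produced by a mediator whom it is a Nash equilibrium to obey. We write $\mathrm{ME}$ for the set of mediated equilibria, and $\mathrm{ME}(h)$ for those of the protocol started at $h$.

In one-round protocols these are the correlated equilibria. Let $m_k(h)$ be the value of the zero-sum game from $h$ in which $k$ maximizes $u_k$ against the other agents acting as one player.

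**Lemma 3.2.** *For nonterminal $h$, the set $\mathrm{ME}(h)$ consists of the mixtures $\sum_s\mu(s)\nu_s$ such that $\mu$ is a distribution on $A(h)$, each $\nu_s$ lies in $\mathrm{ME}(hs)$, and*
$$I(k,r,r'):=\sum_e\mu(r,e)\bigl[u_k(\nu_{(r,e)})-m_k(h(r',e))\bigr]\ge0$$
*for every agent $k$ and all distinct $r,r'\in A_k(h)$.*

*Proof.* Take an equilibrium and let $\mu$ be the law of its first draw. When everybody obeys, the draw becomes public. So the continuation after any draw of positive probability is an equilibrium. An agent who is told $r$ can play $r'$ and then secure $m_k$ by ignoring the mediator. This gives the inequalities.

Conversely, let the mediator draw $s$ from $\mu$ and continue with $\nu_s$ if everybody obeys. If only $k$ disobeys, it recommends the minimax strategy against $k$ to the others and gives $k$ uninformative advice. The inequalities exclude a profitable deviation at $h$, and $\nu_s\in\mathrm{ME}(hs)$ excludes one that starts later. ∎

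The sets $\mathrm{ME}(h)$ are nonempty by Nash's theorem, and compact by the lemma and induction. Conditioning an equilibrium on a history $h$ of positive probability gives an element of $\mathrm{ME}(h)$. We also use two facts, both obtained by recommending a fixed path.

- **(E1)** A run that is best for every agent among the runs through $h$ belongs to $\mathrm{ME}(h)$.
- **(E2)** If $\nu\in\mathrm{ME}(h)$ and every agent weakly prefers $\nu$ to every run avoiding $h$, then $\nu\in\mathrm{ME}$.

### 3.2 Control and Blunders

The following notions depend only on the protocol and the objective.

**Definition 3.3.** A history $h$ is *lost* if all runs through it are bad, and *alive* otherwise. Agent $k$ is *in control* at $h$ if she has a strategy that guarantees a good run from $h$. She is *blocked* at $h$ if the other agents have a joint strategy that guarantees a bad run from $h$.

An action $r\in A_k(h)$ is *fatal* if $h(r,e)$ is lost for every $e$. It is a *blunder* if it is fatal and $k$ is in control at $h$.

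A blunder gives up certain success for certain failure. Let $\kappa>0$ be the least probability of a run when all agents always choose independently and uniformly at random.

**Lemma 3.4.** *Let $L,M\ge0$.*

1. *If $k$ is in control at $h$, no other agent has a fatal action at $h$.*
2. *Let $k$ support $\gamma$. Then $m_k(h)>0$ if she is in control at $h$, and $m_k(h)\le0$ if she is blocked at $h$. In a mediated equilibrium she blunders with probability zero.*
3. *Let $k$ not be in control at $h$. If $u_k\le2$ on the good runs through $h$ and $u_k\le-M$ on the bad ones, then $m_k(h)\le2-\kappa M$.*
4. *Let $k$ not be blocked at $h$. If $u_k\ge L$ on the good runs through $h$ and $u_k\ge0$ on the bad ones, then $m_k(h)\ge\kappa L$.*

*Proof.* An agent in control has an action $r'$ that keeps her in control whatever the others do. This gives (1). The signs in (2) are immediate, and a blunder $r$ of positive probability would make $I(k,r,r')$ negative.

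For (3), let the others play uniformly. Every pure strategy of $k$ is consistent with some bad run, which then has probability at least $\kappa$. For (4), let $k$ play uniformly and argue in the same way. ∎

### 3.3 Safe Equilibria

A mediator can always keep the protocol secure, however much the agents disagree about the good runs.

**Theorem 3.5.** *If all agents support $\gamma$ and $h$ is alive, then $\mathrm{ME}(h)$ contains a safe distribution.*

*Proof.* We use induction from the leaves, where the claim is trivial. Let $S=\{s:hs\text{ is alive}\}$. For $s\in S$ choose a safe $\nu_s\in\mathrm{ME}(hs)$ and put $v_k(s)=u_k(\nu_s)>0$. For $s\notin S$ put $v_k(s)=0$. In both cases $m_k(hs)\le v_k(s)$. By Lemma 3.2, it suffices to find a correlated equilibrium of the game $v$ that is supported in $S$.

Suppose there is none. By the minimax theorem there are numbers $\alpha_k(r,r')\ge0$ such that
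$$G(s):=\sum_k\sum_{r'}\alpha_k(s_k,r')\bigl[v_k(s[r'/k])-v_k(s)\bigr]>0\qquad\text{for all }s\in S.$$
After a small perturbation, all $\alpha_k(r,r')$ are positive. Outside $S$ we have $G\ge0$, since $v_k$ is nonnegative and vanishes there.

Let $x_k$ be the stationary distribution of the Markov chain on $A_k(h)$ with transition rates $\alpha_k$. It has full support, so $G$ has positive expectation under the product of the $x_k$. But stationarity says that the $k$-th summand has expectation zero for each fixed $s_{-k}$. This is a contradiction. ∎

**Corollary 3.6.** *Suppose that all utilities lie in $[1,1+\sigma]$ on good runs and are at most $0$ on bad runs. Then every optimal mediated equilibrium violates $\gamma$ with probability at most $\sigma/(1+\sigma)$.*

*Proof.* A larger failure probability gives every agent less than $1$, while a safe equilibrium gives every agent at least $1$. ∎

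Section 7 shows that this bound is sharp.

## 4 Characterizing Defendability under Mediated Equilibrium

### 4.1 Levers

**Definition 4.1.** A *lever* consists of a history $h$, an agent $i$, distinct actions $a,t\in A_i(h)$, and joint actions $c,d$ of the other agents, such that:

- **(L1)** $h(a,d)$ is alive, and $i$ is not blocked at $h(t,d)$;
- **(L2)** $h(a,c)$ is lost, $i$ is not in control at $h(t,c)$, and $(a,c)$ contains no blunder.

By (L1), agent $i$ may be tempted to replace $a$ by $t$ when the others play $d$. By (L2), the mediator may deter her by sometimes having them play $c$, but each use of this deterrent makes the protocol fail. Note that $c\ne d$.

**Theorem 4.2.** *For every protocol $\Gamma$ as in Definition 2.1 and every objective $\gamma$, we have $\Gamma\models_{\mathrm{OptME}}[N]\gamma$ if and only if there is no lever.*

Loss, control and blocking are all computed by backward induction. Hence the condition can be checked in time polynomial in the size of the tree. Since a lever needs both $a\ne t$ and $c\ne d$, we also get the following.

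**Corollary 4.3.** *In a turn-based protocol, the grand coalition defends every objective under $\mathrm{OptME}$.*

*Proof of Theorem 4.2, "if".* Let all agents support $\gamma$. We show by induction from the leaves that, for alive $h$, every unsafe $\nu\in\mathrm{ME}(h)$ is dominated by a safe element of $\mathrm{ME}(h)$.

Write $\nu=\sum_s\mu(s)\nu_s$ as in Lemma 3.2, and let $S=\{s:hs\text{ is alive}\}$. If $\mu(S)=0$, apply Theorem 3.5. Otherwise, for each $s\in S$ with $\nu_s$ unsafe, replace $\nu_s$ by a safe equilibrium that dominates it. No sum $I(k,r,r')$ decreases. Then condition $\mu$ on $S$.

The result is safe, and it dominates $\nu$. Indeed, the replacements raise all payoffs, conditioning removes nonpositive payoffs and scales up positive ones, and at least one of the two steps has an effect.

It remains to check that conditioning preserves each inequality $I(i,a,t)\ge0$. If no $d$ satisfies (L1), all remaining terms are nonnegative by Lemma 3.4(2). Suppose that some $d$ satisfies (L1), and consider a removed profile $(a,c)$ with $\mu(a,c)>0$. It contains no blunder, by Lemma 3.4(2). As there is no lever, $i$ is in control at $h(t,c)$. So the removed term was negative, and the inequality survives. ∎

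### 4.2 Constructing Unsafe Equilibria

For the converse we must persuade all agents to take part in the deterrent. The following construction does this for all blunder-free profiles at once.

Fix $D\subseteq N$ and a nonterminal alive history $h$, and let $K=|A(h)|$. Let $S$ be as above, and let $T$ be the set of profiles at $h$ that contain no blunder of a member of $D$. Thus $T$ is a product set containing $S$. Write $S_{k,r}=\{e:(r,e)\in S\}$, so that $r$ is fatal exactly when $S_{k,r}=\emptyset$.

For each $s\in A(h)$ choose a run $z_s$ through $hs$, good if $s\in S$. Fix $s^*\in S$. Let $f_k(s)=2$ if $s_{-k}=s^*_{-k}$, and $f_k(s)=1$ otherwise. Given $M>0$ and $0<\eta\le1/(2K)$, define for $k\in D$:
$$u_k(z)=\begin{cases}
f_k(s)-\eta\,|S_{k,s_k}|&\text{if }z=z_s\text{ with }s\in S,\\
1/4&\text{if }z\text{ is any other good run},\\
-M&\text{if }z\text{ is bad and passes through some }hs\text{ with }s_k\text{ not fatal},\\
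0&\text{if }z\text{ is any other bad run}.
\end{cases}$$
Agents outside $D$ have constant utility. The members of $D$ support $\gamma$. Each $z_s$ is best for everybody among the runs through $hs$. Hence $z_s\in\mathrm{ME}(hs)$ by (E1), and $m_k(hs)\le u_k(z_s)$.

Given positive numbers $\lambda(s)$ for $s\in T$ and $0<\delta\le1$, give weight $\lambda(s)$ to $s\in S$ and weight $\delta\lambda(s)$ to $s\in T\setminus S$. Let $\mu$ be proportional to these weights, and let $\nu=\sum_s\mu(s)z_s$. In the estimates below we use the unnormalized weights.

**Lemma 4.4.** *Fix $\lambda$, then a sufficiently small $\eta$ and a sufficiently large $M$. For all sufficiently small $\delta$, the inequalities of Lemma 3.2 hold for $\nu$.*

*Proof.* Let $\lambda_-$ and $\lambda_+$ be the least and greatest values of $\lambda$. Consider $I(k,r,r')$. We may assume that $k\in D$ and that $r$ occurs in $T$. Recall that $f_k$ does not depend on the action of $k$.

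*Case 1: $S_{k,r}=S_{k,r'}$.* Then $u_k(z_{(r,e)})=u_k(z_{(r',e)})$ for all $e$, so every term is nonnegative.

*Case 2: $S_{k,r}\not\subseteq S_{k,r'}$.* An element of $S_{k,r}\setminus S_{k,r'}$ contributes at least $\lambda_-/2$. Each other element of $S_{k,r}$ contributes at least $-\lambda_+\eta K$. For small $\eta$ the total is positive. The remaining terms sum to at least $-\delta K\lambda_+(M+2)$, which tends to $0$ with $\delta$.

*Case 3: $\emptyset\ne S_{k,r}\subsetneq S_{k,r'}$.* Each element of $S_{k,r}$ contributes at least $\lambda_-\eta$. The remaining terms are bounded as in Case 2.

*Case 4: $\emptyset=S_{k,r}\ne S_{k,r'}$.* Here $r$ is fatal but is not a blunder, so $k$ is not in control at $h$. By Lemma 3.4(1), nobody else is either, and so $T=A(h)$. For some $e$, agent $k$ is not in control at $h(r',e)$. By Lemma 3.4(3), the sum is at least $\delta(\lambda_-\kappa M-2K\lambda_+)$. This is nonnegative for large $M$. ∎

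*Proof of Theorem 4.2, "only if".* Take a lever, and use the construction with $D=N$ and $s^*=(a,d)$. We have $(a,d),(t,d)\in S$ and $(a,c)\in T\setminus S$. Since $T$ is a product, $(r,c)\in T$ for every action $r$ of $i$ that occurs in $T$.

*Parameters.* Put $L=\max(2K,4/\kappa)$ and $\theta=1/(2L)$. Choose $R\ge2$ so large that
$$\frac{2R-3}{R+K}>2-\frac\theta4,$$
and put $Q=(KRL+1)/\kappa$. Let $\lambda(a,d)=R$, $\lambda(t,c)=1/Q$, and $\lambda=1$ elsewhere. Choose $\eta$ and $M$ by Lemma 4.4, with $R\eta K\le1$. Finally, let $\delta$ be small.

Now change $u_i$ on some of the runs in which $i$ plays $t$ at $h$:

- good runs through $h(t,d)$ get $L$;
- bad runs through $h(t,c)$ get $-Q/\delta$;
- bad runs through $h(t,e)$ with $e\ne c$ get $0$.

Agent $i$ still supports $\gamma$, and each $z_s$ is still best for everybody among the runs through $hs$. Lemma 3.4 gives
$$m_i(h(t,d))\ge4,\qquad m_i(h(t,c))\le2-\kappa Q/\delta,\qquad m_i(h(t,e))\ge0\ \text{ for }e\ne c.\tag{1}$$

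*The distribution $\nu$ is an equilibrium.* Only the inequalities of $i$ that involve $t$ have changed.

In $I(i,r,t)$, with $r$ occurring in $T$, the profile $(r,c)$ has weight at least $\delta$. By (1), its term is at least $\kappa Q-O(\delta)$. Every other term is at least $-RL$. So the sum is at least $1-O(\delta)$.

In $I(i,t,r')$, the term of $d$ is at least $L-2$, and every other term is at least $-2$. This includes the term of $c$ when $h(t,c)$ is lost, which is at least $(\delta/Q)(-Q/\delta-2)$. So the sum is at least $L-2K\ge0$. Hence $\nu\in\mathrm{ME}(h)$.

The total weight is at most $R+K$. For any agent, $z_{s^*}$ contributes at least $2R-1$ to the weighted payoff, the other good runs contribute positively, and the bad runs contribute at least $-1-O(\delta)$. Therefore
$$u_k(\nu)>2-\theta/4\qquad\text{for all }k.\tag{2}$$
Runs avoiding $h$ are worth at most $1/4$, so $\nu\in\mathrm{ME}$ by (E2).

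*Safe equilibria give $z_{s^*}$ probability at most $1/2$.* Take a safe equilibrium that reaches $h$, and let $\mu'$ be its conditional distribution on $A(h)$. Safety forces $\mu'(a,c)=0$. Moreover, $u_i\le2$ on the runs in which $i$ plays $a$ at $h$. By (1), the inequality $I(i,a,t)\ge0$ implies
$$-2\mu'(a,d)+2\bigl(1-\mu'(a,d)\bigr)\ge0.$$
Thus $\mu'(a,d)\le1/2$.

*Some optimal equilibrium is unsafe.* Fix $j\ne i$ and let $\Phi=u_j+\theta u_i$. We have $\Phi(z_{s^*})\le2+2\theta$. If $s\in S$ differs from $s^*$ exactly in the action of $j$, then $u_j(z_s)\le2$ and $u_i(z_s)\le1$, so $\Phi(z_s)\le2+\theta$. On every other good run, $\Phi\le1+\theta L=3/2$.

Consequently, $\Phi\le2+3\theta/2$ on every safe equilibrium. On the other hand, (2) gives
$$\Phi(\nu)>(1+\theta)(2-\theta/4)\ge2+3\theta/2.$$
A maximizer of $\Phi$ on the compact set $\mathrm{ME}$ is therefore unsafe. No equilibrium dominates it, so it is optimal. ∎

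### 4.3 Other Sets of Defenders

The same construction settles the remaining cases.

**Theorem 4.5.** *We have $\Gamma\models_{\mathrm{ME}}[D]\gamma$ if and only if every bad run contains a blunder of a member of $D$. For $D\ne N$, the same condition characterizes $\Gamma\models_{\mathrm{OptME}}[D]\gamma$.*

*Proof.* The condition is sufficient by Lemma 3.4(2). Conversely, take a bad run with no such blunder, and let $h$ be its last alive history. Then $T\ne S$. Lemma 4.4 with $\lambda\equiv1$ gives an unsafe $\nu\in\mathrm{ME}(h)$. For small $\delta$, it gives each member of $D$ more than $1/4$, so $\nu\in\mathrm{ME}$ by (E2). If $D\ne N$, some agent has constant utility, so $\nu$ is optimal. ∎

A run contains at most one blunder, by Lemma 3.4(1) and because a blunder leads to a lost history. So if every bad run contains a blunder, the only minimal set of defenders consists of all agents who have a blunder somewhere. Otherwise no set other than $N$ can defend $\gamma$. Under both concepts, then, the security level contains at most one set.

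## 5 Defendability in Bijective Games

In this section and the next, $\Gamma$ has one round and every agent has at least two strategies.

An *edge* is a pair of profiles that differ in exactly one coordinate. It is *good* if both ends are good, and *bad* if both ends are bad. Two edges are *parallel* if they switch between the same two strategies of the same agent. A set of profiles is a *code* if it contains no edge, that is, if it detects every single error.

Here a blunder is an always-bad strategy of an agent who also has an always-good one. Let $\Sigma^\circ\supseteq\gamma$ be the product set of profiles without blunders.

**Theorem 5.1.** *The grand coalition defends $\gamma$ under optimal correlated equilibrium if and only if $\gamma$ or $\Sigma^\circ\setminus\gamma$ is a code.*

*Proof.* A lever is precisely a pair of parallel edges in $\Sigma^\circ$, one good and one bad. By Theorem 4.2, the condition is sufficient.

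Conversely, suppose that $\Sigma^\circ$ has a good edge and a bad edge, but no lever. We work inside $\Sigma^\circ$. Every agent still has at least two strategies. Otherwise her remaining strategy would be always good, and there would be no bad edge.

We may assume that the two edges belong to different agents. To see this, let both belong to $i$, and take $k\ne i$. If some edge of $k$ is good or bad, use it in place of the edge of the same kind. If not, every change of strategy by $k$ exchanges good and bad. Such a change moves the good edge to a parallel bad edge, which gives a lever.

So let the good edge switch between strategies $a,t$ of agent $i$, and let the bad edge switch between strategies $p,q$ of agent $j\ne i$. Then no $\{a,t\}$-edge is bad and no $\{p,q\}$-edge is good. Fix any strategies of the remaining agents. The square $\{a,t\}\times\{p,q\}$ has at least two and at most two good corners, so each of its sides has exactly one good end.

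Let $r$ be the strategy of $j$ on the good edge, and let $r'$ be the strategy of $i$ on the bad edge. By the previous paragraph, $r\notin\{p,q\}$ and $r'\notin\{a,t\}$.

First fix the remaining agents as on the good edge. Both $(a,r)$ and $(t,r)$ are good, and so is one of $(a,p),(t,p)$. Thus some $\{p,r\}$-edge is good, and hence none is bad.

Now fix the remaining agents as on the bad edge. The profile $(r',p)$ is bad, and so is one of $(a,p),(t,p)$, say $(a,p)$. It follows that $(r',r)$ and $(a,r)$ are good. The $\{a,r'\}$-edges at $p$ and at $r$ form a lever, a contradiction. ∎

Apart from blunders, a defendable objective is therefore of one of two extreme kinds. Either every unilateral change destroys a success, or every unilateral change repairs a failure.

## 6 Defendability in Mixed Strategies

To see what the mediator changes, we need the corresponding result for independent randomization. Let $\mathrm{OptNE}^m$ denote optimal mixed Nash equilibrium. In this section, "equilibrium" means mixed Nash equilibrium.

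A *box* is a product set $B=\prod_kB_k$ of profiles. The *components* of $\gamma$ are its connected components under good edges. The *incidence graph* of $\gamma$ joins each $s\in\gamma$ to the $n$ vertices $(k,s_k)$. We call $\gamma$ *acyclic* if this graph is a forest.

**Theorem 6.1.** *Let $\Gamma$ be bijective, with at least two strategies per agent. Then $\Gamma\models_{\mathrm{OptNE}^m}[N]\gamma$ if and only if one of the following holds:*

1. *$\gamma$ is an acyclic code;*
2. *$\gamma=\chi\times\Sigma_{-k}$ for some agent $k$ and some $\chi\subseteq\Sigma_k$;*
3. *$n=2$, all components of $\gamma$ are boxes, and at most one of them has more than one element;*
4. *$n=3$ and, up to renaming the agents, $\gamma=\{s_1\}\times\{s_2\}\times\Sigma_3$.*

Theorem 5.2 and Corollary 5.3 of [9] state that the defendable objectives are exactly the boxes. However, $\{00,11\}\subseteq\{0,1\}^2$ is defendable and is not a box, while the box $\{0\}^2\times\{0,1\}^2\subseteq\{0,1\}^4$ is not defendable. The same examples apply to Theorem 6.5 of [9], which includes the bijective case. In case (2) all equilibria are safe, so that case is also an exception to Theorem 5.1 of [9].

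*Proof of sufficiency.* In case (2), the strategies outside $\chi$ are strictly dominated. In the other cases every component is a box. An equilibrium of the game restricted to a component is then a safe equilibrium of the whole game, since leaving the component unilaterally gives a bad profile. Let $x$ be an unsafe equilibrium. We find a safe one that dominates it.

*Case (1).* Every good profile is an equilibrium. Suppose that none dominates $x$. Then the support of $x$ contains a good profile $s$, and some agent $k$ has $u_k(s)\le u_k(x)$. Let $s'$ maximize $u_k$ over the profiles in the support in which $k$ plays $s_k$.

We claim that $u_k(s')>u_k(s)$. The payoff $u_k(x)$ is an average over those profiles. If the claim failed, they would all have utility $u_k(s)$, and so would all be good. As $\gamma$ is a code, $x_{-k}$ would be pure. The unique best reply to it is $s_k$, so $x=s$ would be safe. This proves the claim.

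Hence $s'$ is good and differs from $s$. Repeat the argument from $s'$. The agent $k'$ obtained there differs from $k$, by the maximality of $s'$. We get an infinite walk $s,(k,s_k),s',(k',s'_{k'}),\dots$ that never turns back. This is impossible in a finite forest.

*Case (3).* Suppose first that the support of $x$ contains a one-element component $\{s\}$. Then $u_k(x)=u_k(s_k,x_{-k})\le u_k(s)$ for both agents. Equality would force $x_{-k}=s_{-k}$ and then $x=s$. So $s$ dominates $x$.

Otherwise, all good profiles in the support lie in one component $B$. Some agent, say $1$, uses a strategy outside $B_1$, and hence $u_1(x)\le0$. Agent $2$ must then use a strategy outside $B_2$, or agent $1$ would gain by moving into $B_1$. So $u_2(x)\le0$ too, and any safe equilibrium dominates $x$.

*Case (4).* The preceding argument shows that agents $1$ and $2$ get at most $0$ in $x$. A good profile that is best for agent $3$ is an equilibrium and dominates $x$. ∎

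*Proof of necessity.* Assume that $N$ defends $\gamma$. Then, for supporting utilities, every unsafe equilibrium $x$ is dominated by a *safe* one. Indeed, some equilibrium $y$ dominates $x$. Among the equilibria that everybody weakly prefers to $y$, take one with maximal total utility. It is optimal, and therefore safe. Each construction below contradicts this property.

**Step 1: all components are boxes.** Suppose that $s$, $s^1=s[t_1/1]$ and $s^2=s[t_2/2]$ are good, while the fourth corner of their square is bad. Let $(u_1,u_2)$ be $(2,2)$, $(3,1)$ and $(1,3)$ at these three profiles, and give the other agents $1$ there. All other good payoffs are $1/4$, and all bad payoffs are $0$. The uniform distribution on the square is an unsafe equilibrium that gives $3/2$ to agents $1$ and $2$.

Suppose that a safe equilibrium $y$ dominates it. The support of $y$ cannot contain both $s^1$ and $s^2$, so by symmetry assume that it omits $s^2$. Since $u_2(y)>3/2$, it contains $s$. Let $\pi$ be the probability of $s_{-1}$ under $y_{-1}$. Strategy $s_1$ earns at most $2\pi+1/4$, while $t_1$ earns at least $3\pi$. Since $s_1$ is a best reply, $\pi\le1/4$ and $u_1(y)\le3/4$. This is a contradiction.

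So, for any two agents, three good corners of a square force the fourth. Let $B$ be a maximal box in $\gamma$. If $s\in B$ and $s[t/k]$ is good, this rule propagates along $B_{-k}$ and gives $\{t\}\times B_{-k}\subseteq\gamma$. By maximality, $t\in B_k$. Thus every maximal box is a component, which proves the step. Note also that the support of a safe equilibrium lies in one component.

**Step 2: if $\gamma$ is a code, it is acyclic.** Suppose that a connected component $C$ of the incidence graph contains a cycle. Choose a neighbor $\varphi(v)$ of each $v\in C$ so that $\varphi(\varphi(v))\ne v$. This can be done by pointing around the cycle, and towards it from the other vertices.

Let $\varepsilon=1/|\Sigma|$. Set all bad payoffs to $0$ and all good payoffs to $\varepsilon$. Then, for each $(k,r)\in C$, raise $u_k(\varphi(k,r))$ until $u_k$ sums to $1$ over the good profiles in which $k$ plays $r$.

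Let $P_k=\{r:(k,r)\in C\}$, and let $x$ be uniform on $P=\prod_kP_k$. Any good profile with a coordinate in some $P_k$ belongs to $C$, and hence to $P$. So against $x_{-k}$, the strategies in $P_k$ earn $1/|P_{-k}|>\varepsilon$ and all others earn $0$. Thus $x$ is an equilibrium. It is unsafe because $|P|>1$ and $\gamma$ is a code.

Safe equilibria are pure, and each good profile $s$ gives $\varepsilon$ to some agent. For $s\notin C$ this is clear, and for $s\in C$ take the agent named in $\varphi(s)$. So no safe equilibrium dominates $x$.

**Step 3: if some component $B$ has several elements, then (2), (3) or (4) holds.** Call $k$ *constrained* if $B_k\ne\Sigma_k$. If at most one agent is constrained, every profile outside $B$ is adjacent to $B$. Then $\gamma=B$ and (2) holds. So assume that at least two agents are constrained.

*(a) There are distinct constrained agents $p,q$, an agent $j\notin\{p,q\}$, and an agent $i\ne j$ with $|B_i|\ge2$.*

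Choose $s\in B$, $t\in B_i\setminus\{s_i\}$, $t_p\notin B_p$ and $t_q\notin B_q$. In $x$, agents $p$ and $q$ mix uniformly on $\{s_p,t_p\}$ and $\{s_q,t_q\}$, and the others follow $s$. This profile is unsafe.

Every strategy $r$ of every agent $k$ meets a bad profile with positive probability against $x_{-k}$. Indeed, if $s[r/k]$ is good, it lies in $B$, and it becomes bad when one member of $\{p,q\}\setminus\{k\}$ switches to her other strategy.

Let all good payoffs be $1$, except that $u_j(s)=5$ and that $u_i=2$ where $i$ plays $t$. Let $u_j=0$ on bad profiles. For each $k\ne j$, choose nonpositive bad payoffs so that every strategy earns exactly $0$ against $x_{-k}$. The previous paragraph makes this possible.

Agent $j$ earns at least $5/4$ in $x$ and at most $1$ by deviating, so $x$ is an equilibrium. No safe equilibrium uses $s$, since within $B$ agent $i$ strictly prefers $t$ to $s_i$. So every safe equilibrium gives $j$ only $1$, a contradiction.

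Situation (a) always occurs if $n\ge4$. Let $n=3$, with agents $1$ and $2$ constrained. If (a) does not occur, then $|B_1|=|B_2|=1$ and $|B_3|\ge2$. Agent $3$ is unconstrained, since otherwise we could take $\{p,q\}=\{1,3\}$, $j=2$ and $i=3$. Only the following two situations remain to be excluded.

*(b) $n=3$, $B=\{s_1\}\times\{s_2\}\times\Sigma_3$, and there is a good profile $g\notin B$.*

Then $g_1\ne s_1$ and $g_2\ne s_2$. Put $s=(s_1,s_2,g_3)$ and $s'=s[t/3]$ for some $t\ne g_3$. Let $x$ be uniform on the square with opposite corners $s$ and $g$, whose other two corners are bad. Bad payoffs are $0$ in this square and $-7$ elsewhere. Good payoffs are $1$, except that $u_1=u_2=5$ at $s$ and $g$, $u_3(s)=5$, and $u_3(s')=6$.

The payoffs of $x$ are $(5/2,5/2,3/2)$, and any strategy outside its support earns at most $1$. So $x$ is an equilibrium. The only equilibrium in $B$ is $s'$, which gives agent $1$ only $1$. Every other safe equilibrium gives agent $3$ only $1$. None of them dominates $x$.

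*(c) $n=2$, and a second component $B'$ has several elements.*

Choose $s\in B$, an agent $i$, and $t\in B_i\setminus\{s_i\}$. Choose $g\in B'$, $i'$ and $t'$ in the same way. Define $x$ and the bad payoffs as in (b). Both agents get $5$ at $s$ and at $g$. Agent $i$ gets $6$ wherever she plays $t$ in $B$, and agent $i'$ gets $6$ wherever she plays $t'$ in $B'$. All other good payoffs are $1$.

Distinct components share no row or column, so every strategy outside the support of $x$ earns a negative payoff. Hence $x$ is an equilibrium with payoffs $(5/2,5/2)$. In an equilibrium within $B$, agent $i$ plays $t$ and the other agent gets $1$. The same holds for $B'$, and any further component gives both agents $1$. None of these equilibria dominates $x$. ∎

Counting the edges of a forest shows that an acyclic code has at most $(\sum_k|\Sigma_k|-1)/(n-1)$ elements. Consider $n\ge4$ agents with two strategies each. Without a mediator, the only defendable objectives are single profiles, pairs of profiles that agree in at most one coordinate, and objectives that fix one agent's strategy. With a mediator, all $2^{2^{n-1}}-1$ nonempty subsets of the parity code are defendable.

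## 7 Example: Simultaneous Contract Signing

Alice can sign a contract in one of two forms, or stop. At the same moment, Bob signs or stops. A run is *fair* if both sign or both stop.

Fairness has two components. Both are boxes, and one is a single profile. By Theorem 6.1(3), Alice and Bob defend it under $\mathrm{OptNE}^m$. However, Alice's two ways of signing form a lever, so they do not defend it under $\mathrm{OptME}$.

The resulting failures need not be rare. Take $\sigma>0$, $\beta>1$ and a large $M$, with the following utilities for Alice and Bob:

| | sign | stop |
|---|---|---|
| **sign₁** | $1,\ 1+\sigma$ | $0,\ 0$ |
| **sign₂** | $1+\sigma,\ 1$ | $-\beta,\ 0$ |
| **stop** | $-M,\ -M$ | $1,\ 1$ |

The second form is better for Alice if Bob signs, and more damaging if he does not. Bob prefers the first form.

In a correlated equilibrium $\mu$, let $\pi=\mu(\mathrm{sign}_1,\mathrm{stop})$. Alice obeys the recommendation $\mathrm{sign}_1$ only if $\sigma\,\mu(\mathrm{sign}_1,\mathrm{sign})\le\beta\pi$. So Bob's payoff is at most $1+(\beta-1)\pi$.

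Give the weights $\beta/\sigma$, $1$ and $(1+\sigma)/M$ to $(\mathrm{sign}_1,\mathrm{sign})$, $(\mathrm{sign}_1,\mathrm{stop})$ and $(\mathrm{stop},\mathrm{stop})$, respectively. For large $M$ this is a correlated equilibrium, and it attains the bound on Bob's payoff. Hence every equilibrium that is best for Bob has
$$\pi\ge\frac1{1+\beta/\sigma+(1+\sigma)/M}.$$
Such an equilibrium is optimal. As $\beta\to1$ and $M\to\infty$, the right-hand side tends to $\sigma/(1+\sigma)$. Thus Corollary 3.6 is sharp, and for large $\sigma$ an optimal mediator can produce an unfair run almost every time.

A mediator can also help. A $2\times2$ frame with a single bad profile is defendable under $\mathrm{OptME}$ by Theorem 5.1, but not under $\mathrm{OptNE}^m$ by Theorem 6.1. So neither class of defendable objectives contains the other.

## 8 Conclusions

In finite protocols with public moves, a mediator can always achieve an objective that everybody supports. Whether efficiency obliges it to do so depends only on the presence of levers. Turn-based protocols have none, while one-round protocols avoid them only when the successes or the blunder-free failures form a code. Without a mediator, the defendable one-round objectives are the acyclic codes and three simple families.

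Three cases remain open: protocols with private moves, mediators whose punishments must be credible, and multi-round protocols with independent randomization.
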